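# Optimal Blind Network Revenue Management via Minimax Reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing many products under unknown demand and limited inventory is a basic problem in revenue management. For smooth regular demand, the optimal regret grows as $\sqrt T$ with the horizon, but its dependence on the number $N$ of products has remained open. The best bound we know is $\tilde O(N^{3.25}\sqrt T)$. We determine this dependence by writing pricing as a bilevel problem and applying the minimax reformulation of Wang, Pan, Pi and Zhang. When customers maximize quasi-linear utilities, the two inner variables of the reformulation become two market experiments, which together reveal the whole revenue gradient. For well-conditioned demand with bounded prices and sales, the minimax regret is then $\Theta(N\sqrt T)$, the same as for $N$ unrelated products. For general demand it is $\Theta(N^2\sqrt T)$, and we find the order of the regret at every level of asymmetry in between. These rates hold for any number of resources, up to an additive term $\mathrm{poly}(N)\log^3T$.

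## 1 Introduction

Airlines, hotels and retailers set prices for many products that draw on shared resources, often without a reliable demand model. This is the *blind network revenue management* problem (Gallego and van Ryzin, 1997; Besbes and Zeevi, 2012). There are $N$ products, $M\ge0$ resources, a consumption matrix $A\in\mathbb R_+^{M\times N}$, and an initial stock $Tb$ with $b>0$. In each of $T\ge2$ periods, the seller posts prices $p_t$ in a cube $P\subset\mathbb R_+^N$. She observes sales $Y_t\in\mathbb R_+^N$ with unknown mean $D(p_t)$ and earns $\langle p_t,Y_t\rangle$. As soon as $A\sum_{s\le t}Y_s\not\le Tb$, period $t$ and all later periods earn nothing. Regret is measured against the standard fluid benchmark:

$$
\mathrm{Reg}(T)=TR^*-\mathbb E[\text{revenue}],\qquad R^*=\max\{\langle p,D(p)\rangle:\ p\in P,\ AD(p)\le b\}. \tag{1}
$$

Three obstacles make large $N$ expensive.

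1. With $J=\nabla D$, the revenue gradient is $D(p)+J(p)^\top p$. A price experiment in direction $w$ measures $Jw$, so a product with $J^\top$ appears to need $N$ experiments.
2. As constraints on prices, the inventory constraints are unknown and may be nonconvex.
3. Informative experiments have size about $T^{-1/4}$. Unless their effects cancel, they disturb consumption by about $T^{3/4}$.

Wang, Pan, Pi and Zhang (2023) remove an analogue of the first obstacle in hyperparameter optimization. They penalize the suboptimality of the inner problem, which replaces implicit differentiation by a comparison of two inner solutions. We use their idea in a setting where the inner objective is unknown:

> *Let the market solve both inner problems of the minimax reformulation, and subtract the two answers.*

**Related work.** Besbes and Zeevi (2012) gave the first nonparametric guarantees for (1), with an exponent of $T$ that deteriorates with $N$ under Lipschitz assumptions. Chen, Jasin and Duenyas (2019) approach $\sqrt T$ under high-order smoothness. Chen and Shi (2023) optimize over sales rates and obtain order $T^{4/5}$. Miao and Wang (2021) proved $\tilde O(N^{3.5}\sqrt T)$ plus lower-order terms. Miao and Wang (2024) improved this to $\tilde O(N^{3.25}\sqrt T)$, without such terms, by balancing demand across pairs of prices. Our assumptions are of the same kind as theirs: an invertible Lipschitz Jacobian, revenue that is smooth and strongly concave in sales, and an interior optimum. The order $\sqrt T$ is necessary already for one product (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014).

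Without inventory constraints, Mueller, Syrgkanis and Taddy (2019) avoid a dependence on $N$ by assuming linear demand of low rank. Roth, Ullman and Wu (2016) optimize profit over the customer's bundle and induce each bundle by iterative price adjustment. We borrow this two-level view. Their outer method uses only function values, and its cost is polynomial in $N$.

Value-function penalties go back at least to Ye and Zhu (1995). They also underlie the methods of Kwon et al. (2023) and Shen and Chen (2023). Obtaining a gradient from two perturbed equilibria appears in Domke (2010) and Scellier and Bengio (2017), and in centered form in Laborieux et al. (2021). The symmetry of demand that we exploit is classical (Hotelling, 1932), and the associated first-order condition is the proportional-reduction rule of Ramsey (1927).

### 1.1 Contributions

Let $\nu$ measure the asymmetry of $J$, with $\nu=0$ for customers who maximize quasi-linear utilities. The first three statements below concern well-conditioned demand with bounded prices and bounded sales of each product.

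- We prove the regret bound $O\big(N\sqrt T+\min\{\nu^2NT,\ N^2\sqrt T\}\big)+\mathrm{poly}(N)\log^3T$ (Theorem 3). The coefficient of $\sqrt T$ falls from $N^{3.25}$ to $N^2$ in general, and to $N$ when $\nu=0$.
- We prove a matching lower bound for every $\nu\in[0,1]$ (Theorem 4).
- Without inventory constraints and with $\nu=0$, we obtain $O(N\sqrt T)$ for all $N$ and $T$ (Theorem 2). The time needed to reach a given accuracy per product is therefore independent of $N$. For asymmetric demand it can be of order $N^2$.
- When one unit-demand customer arrives per period, the optimal rate is $\sqrt{NT}$ (Section 4).

## 2 Proposed Problem and Method

Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. Put

$$
\rho=\max_{p\in P}\|p\|,\qquad X=D(P),\qquad \mathcal K=\{x\in\mathbb R^N:Ax\le b\}.
$$

We write revenue as a function of prices and as a function of sales:

$$
\Pi(p)=\langle p,D(p)\rangle,\qquad R(x)=\langle x,D^{-1}(x)\rangle .
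$$

**Assumption 1 (Regular demand).** The map $D$ is continuously differentiable near $P$, and $X\cap\mathcal K\ne\emptyset$. The seller knows $\mu>0$, $\kappa\ge1$ and $\nu\ge0$ such that:

1. $\mu\|p-q\|\le\|D(p)-D(q)\|\le\kappa\mu\|p-q\|$ and $\|D(p)\|\le\kappa\mu\rho$ for $p,q\in P$.
2. $X$ is convex and $R$ is $(\kappa\mu)^{-1}$-strongly concave on $X$.
3. $\nabla R$ is $(\kappa/\mu)$-Lipschitz on $X$, and $\nabla\Pi$ is $\kappa\mu$-Lipschitz on $P$.
4. $\|J(p)-J(p)^\top\|\le\nu\mu$ on $P$.

Condition 4 is no restriction when $\nu=2\kappa$. We denote by $x^*$ the maximizer of $R$ on $X\cap\mathcal K$, so that $R(x^*)=R^*$.

**Assumption 2 (Bounded variance).** Given the past and $p_t$, the vector $Y_t$ has mean $D(p_t)$ and $\mathbb E\|Y_t-D(p_t)\|^2\le\sigma^2$, where $\sigma$ is known.

Multiplying prices by $\sqrt\mu$ and dividing quantities by $\sqrt\mu$ preserves revenue, $\kappa$ and $\nu$. It replaces $(\mu,\rho,\sigma)$ by $(1,\sqrt\mu\rho,\sigma/\sqrt\mu)$. **We take $\mu=1$ in the algorithms and their analysis**, and restore $\mu$ in Theorems 2–4.

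The problem has two forms. In both, the decision variable $\lambda$ lies in a convex set $\mathcal Y$, and revenue is $F(\lambda)=\langle\lambda,\Psi(\lambda)\rangle$.

| Form | $\lambda$ | $\mathcal Y$ | $\Psi$ | $F$ |
|---|---|---|---|---|
| Price form | prices | $P$ | $D$ | $\Pi$ |
| Sales form | target sales | $X$ | $D^{-1}$ | $R$ |

Suppose for the moment that each customer draws a valuation $v$ from an arbitrary distribution and buys a bundle $x$ maximizing $v(x)-\langle p,x\rangle$. The expected surplus $V(p)$ is convex and $D=-\nabla V$, so $\nu=0$. Let $H=V$ on $P$ in the sales form, and $H(u)=\max_{p\in P}\{-V(p)-\langle p,u\rangle\}$ in the price form. Then $\Psi(\lambda)$ minimizes $H(u)+\langle u,\lambda\rangle$. Revenue maximization is therefore a bilevel problem with outer and inner objectives

$$
L_1(u,\lambda)=-\langle u,\lambda\rangle,\qquad L_2(u,\lambda)=H(u)+\langle u,\lambda\rangle .
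$$

Its minimax reformulation with multiplier $\alpha$ is

$$
\min_{\omega,\lambda}\max_u\ L^\alpha(u,\omega,\lambda)=L_1(\omega,\lambda)+\alpha\big(L_2(\omega,\lambda)-L_2(u,\lambda)\big). \tag{2}
$$

For fixed $\lambda$, the inner solutions are $u=\Psi(\lambda)$ and $\omega=\Psi((1-1/\alpha)\lambda)$. Moreover,

$$
-\nabla_\lambda L^\alpha=\alpha u-(\alpha-1)\omega . \tag{3}
$$

The unknown function $H$ does not appear in (3). In the price form, $u$ is the demand at the current prices and $\omega$ is the demand under a uniform percentage discount.

We evaluate (3) at $(1+\delta)\lambda$ with $\alpha=(1+\delta)/(2\delta)$. The two experiments then take place at $(1\pm\delta)\lambda$, so their first-order effects cancel. The resulting estimate remains meaningful when $\nu>0$.

**Theorem 1 (Two experiments give the gradient).** *Under Assumption 1, in either form, let $0<\delta\le1/2$, $(1\pm\delta)\lambda\in\mathcal Y$ and $\alpha=(1+\delta)/(2\delta)$. Then*

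$$
\big\|\alpha\Psi((1+\delta)\lambda)-(\alpha-1)\Psi((1-\delta)\lambda)-\nabla F(\lambda)\big\|\le\kappa^2\delta\rho+\kappa\nu\rho .
$$

Our algorithm calls a routine $\mathrm{Eval}(y,n)$ that spends $n$ periods estimating $\Psi(y)$. In the price form, it posts $y$ in every period and returns the average sales. Section 2.1 defines it for the sales form.

> **Algorithm 1: Multi-Stage Minimax Pricing**
>
> **Input:** a closed convex set $\Lambda\subseteq\mathcal Y$, a point $\lambda_0\in\Lambda$, a radius $\bar h$, and a mode: radial ($m=1$) or frame ($m=N\ge2$).
>
> Set $\tau=1+1/(16\kappa^2)$, $n_k=\lceil\tau^k\rceil$ and $\varepsilon_n=\sigma/\sqrt n+\rho/n^2$. Let $K\ge0$ be the largest integer with $\sum_{k<K}2mn_k\le T/4$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Set $h_k^2=\min\{\bar h^2,\ \sqrt m\,\rho\,\varepsilon_{n_k}\}$.
> 2. *Radial mode.* Set $\delta_k=h_k/(\kappa\rho)$ and $\alpha_k=(1+\delta_k)/(2\delta_k)$. Compute $u=\mathrm{Eval}((1+\delta_k)\lambda_k,n_k)$ and $\omega=\mathrm{Eval}((1-\delta_k)\lambda_k,n_k)$. Set $g_k=\alpha_ku-(\alpha_k-1)\omega$.
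> 3. *Frame mode.* Draw a uniformly random orthonormal basis $e_1,\dots,e_N$ and put $y_i^\pm=\lambda_k\pm h_ke_i$. Compute $u_i=\mathrm{Eval}(y_i^+,n_k)$ and $\omega_i=\mathrm{Eval}(y_i^-,n_k)$. Set $g_k=\sum_i\big(\langle y_i^+,u_i\rangle-\langle y_i^-,\omega_i\rangle\big)e_i/(2h_k)$.
> 4. Set $\lambda_{k+1}=\mathrm{Proj}_\Lambda(\lambda_k+g_k/\kappa)$.
>
> **Output:** $\lambda_K$.

**Comparison with existing algorithms.** The radial mode follows the multi-stage scheme of Wang et al. (2023), with two inner variables and a growing multiplier. Here every inner step is a selling period, so the multiplier must balance lost revenue against noise. This gives $\alpha_k$ of order $n_k^{1/4}$. The frame mode is a finite-difference method for strongly asymmetric demand.

### 2.1 Extension to Inventory Constraints

With inventory constraints we use the sales form, in which the constraint set $\mathcal K$ is known and convex. Put $a=\max_j\|A_j\|/b_j$ over the rows of $A$, with $a=0$ if $M=0$.

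**Assumption 3 (Interior optimum).** For known $\ell_J$ and $r>0$, the Jacobian $J$ is $\ell_J$-Lipschitz on $P$, and $B(x^*,r)\subseteq X$.

By decreasing $r$, we may assume $r\le\rho$ and $\ell_Jr\le1/16$. A short initial phase (Lemma 3) produces $\hat p\in P$, $\hat x$ and $\hat J$ with

$$
\|D(\hat p)-x^*\|\le r/8,\qquad\|\hat x-D(\hat p)\|\le r/8,\qquad\|\hat J-J(\hat p)\|\le1/8 . \tag{4}
$$

Let $P'=P\cap B(\hat p,2r)$. In the sales form, $\mathrm{Eval}(y,n)$ starts at $q_1=\hat p$. For $s=1,\dots,n$, it posts $q_s$, observes $Y_s$, and sets

$$
q_{s+1}=\mathrm{Proj}_{P'}\Big(q_s-\frac4{s+5}\,\hat J^{-1}(Y_s-y)\Big). \tag{5}
$$

It returns $q_{n+1}$.

> **Algorithm 2: Network Minimax Pricing**
>
> **Phase I (localize).** Compute $\hat p,\hat x,\hat J$ by Lemma 3.
>
> **Phase II (learn).** Run Algorithm 1 in the sales form with $\Lambda=B(\hat x,r/4)\cap\mathcal K$ and $\bar h=r/2$. Let $Z_0$ be the total sales in Phases I and II minus $\sum_{k<K}2mn_k\lambda_k$. Let $t_0$ be the number of periods left.
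>
> **Phase III (correct).** For $j=1,2,\dots$, while $t_{j-1}>0$:
>
> 1. Set $l_j=\lceil t_{j-1}/2\rceil$ and $t_j=t_{j-1}-l_j$.
> 2. Set $x_j=\lambda_K-Z_{j-1}/l_j$ if $\|Z_{j-1}\|\le l_jr/2$, and $x_j=\lambda_K$ otherwise.
> 3. Run $\mathrm{Eval}(x_j,l_j)$. Let $Z_j$ be the total sales in this call minus $l_jx_j$.

If Phase I fails and a later step is undefined, the policy posts arbitrary prices. Phase III adapts the self-adjusting price control of Jasin (2014).

## 3 Preliminaries and Theoretical Analysis

Assumptions 1 and 2 hold throughout. Statements about Algorithm 1 and Eval in the sales form also assume Assumption 3 and (4).

The letter $C$ denotes a constant that depends only on $\kappa$, and $f\lesssim g$ means $f\le Cg$. The letter $Q$ denotes such a constant times a fixed polynomial in $N,\sigma,\rho,\mu,1/\mu,1/r,\ell_J$ and $a$. Both may change from line to line.

**Definition 1.** The *loss* of a set of periods is the sum of $R^*-\langle p_t,Y_t\rangle$ over those periods, when the policy is run without ever stopping for lack of stock.

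**Definition 2.** The input of Algorithm 1 is *admissible* if:

- the sales vectors corresponding to $\Lambda$, namely $D(\Lambda)$ in the price form and $\Lambda$ in the sales form, form a convex subset of $\mathcal K$ that contains $x^*$;
- $0<\bar h\le\rho/2$, and every point that can be passed to Eval lies in $P$ in the price form, or in $B(x^*,r)$ in the sales form.

### 3.1 One-stage Analysis

**Lemma 1 (Inner problem).** *Let $y\in P$ in the price form, or $y\in B(x^*,r)$ in the sales form. Conditionally on the past, a call to $\mathrm{Eval}(y,n)$ satisfies:*

1. *$\mathbb E\|\mathrm{Eval}(y,n)-\Psi(y)\|^2\lesssim\varepsilon_n^2$.*
2. *Its expected loss is at most $n(R^*-F(y))+C\rho(\sigma\sqrt n+\rho)$.*
3. *In the sales form, $\big(\mathbb E\|\sum_{s\le n}(Y_s-y)\|^2\big)^{1/2}\lesssim\sigma\sqrt n+\rho$.*

**Lemma 2 (Outer step).** *Let $f$ have an $L$-Lipschitz gradient on a closed convex set $S$. Let $y\in S$ and $y^+=\mathrm{Proj}_S(y+g/L)$. For every $y'\in S$,*

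$$
f(y^+)\ge f(y')-L\|y'-y\|^2-\frac{\|g-\nabla f(y)\|^2}{2L}.
$$

Put $\Delta_k=R^*-F(\lambda_k)$. Let $\bar\nu=\nu$ in the radial mode and $\bar\nu=0$ in the frame mode, and define

$$
\zeta_k=\sqrt m\,\rho\,\varepsilon_{n_k}+\frac{m\rho^2\varepsilon_{n_k}^2}{\bar h^2}+\bar\nu^2\rho^2 .
$$

**Proposition 1.** *For admissible input,*

$$
\mathbb E\Delta_{k+1}\le\Big(1-\frac1{8\kappa^2}\Big)\mathbb E\Delta_k+C\zeta_k .
$$

*The expected loss of stage $k$ is at most $Cmn_k(\mathbb E\Delta_k+\zeta_k)+Cm\rho(\sigma\sqrt{n_k}+\rho)$.*

### 3.2 Multi-stage Analysis

**Proposition 2.** *For admissible input, both the expected loss of Algorithm 1 and $T\,\mathbb E\Delta_K$ are at most*

$$
C\Big(m\sigma\rho\sqrt T+\bar\nu^2\rho^2T+m^2\frac{\rho^2}{\bar h^2}(\sigma^2+\rho^2)\log T\Big). \tag{6}
$$

Without inventory constraints, this gives a bound in which $N$ does not appear.

**Theorem 2 (No inventory constraints).** *Let $M=0$. Suppose the seller knows a closed convex set $\Lambda\subseteq P$ containing the optimal price, such that $D(\Lambda)$ is convex and $(1\pm\bar\delta)\Lambda\subseteq P$ for some $\bar\delta\in(0,1/2]$. Run Algorithm 1 in the price form and radial mode with $\bar h=\bar\delta\rho$, and then post $\lambda_K$ until the end. Then*

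$$
\mathrm{Reg}(T)\le C\Big(\sigma\rho\sqrt T+\nu^2\mu\rho^2T+\bar\delta^{-2}\big(\sigma^2/\mu+\mu\rho^2\big)\log T\Big).
$$

For networks, the seller needs no prior knowledge of the set $X$ of attainable sales.

**Lemma 3 (Localization).** *Under Assumption 3, there is a procedure that uses a deterministic number $T_1\le Q\log T$ of periods and achieves (4) with probability at least $1-1/T$.*

**Theorem 3 (Main upper bound).** *Under Assumptions 1–3, Algorithm 2 with the appropriate mode satisfies*

$$
\mathrm{Reg}(T)\le C\Big(\sigma\rho\sqrt T+\min\big\{\nu^2\mu\rho^2T,\ N\sigma\rho\sqrt T\big\}\Big)+Q\log^3T .
$$

The resource constraints enter this bound only through $a$ and $r$, and only in the last term.

### 3.3 Lower Bounds

**Theorem 4.** *Let $P=[1/2,3/2]^N$, $M=0$ and $\kappa=5$. There is an absolute constant $c>0$ such that, for every policy, each of the following classes contains an instance with the stated regret.*

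- *(a) $Y_t\in[0,1]^N$, $\mu=1/4$ and $\nu=0$: $\ \mathrm{Reg}(T)\ge cN\sqrt T$.*
- *(b) At most one unit is sold per period, $\mu=1/(4N)$, $\nu=0$ and $T\ge N$: $\ \mathrm{Reg}(T)\ge c\sqrt{NT}$.*
- *(c) $Y_t\in[0,1]^N$, $\mu=1/4$ and $0<\nu\le1$: $\ \mathrm{Reg}(T)\ge c\min\{\nu^2NT,\ N^2\sqrt T\}$.*

*The instances have affine demand. They satisfy Assumptions 1–3 with $r=\mu/4$, and the hypotheses of Theorem 2 with $\Lambda=[3/4,5/4]^N$ and $\bar\delta=1/5$.*

## 4 Examples

### 4.1 Bounded Sales of Each Product

Let $P=[1/2,3/2]^N$, $Y_t\in[0,1]^N$ and $\mu=1/4$, and fix $\kappa\ge5$. Allow $1/r$, $\ell_J$ and $a$ to be polynomially large in $N$. Since $\sigma^2\le N$ and $\rho^2=9N/4$, Theorems 3 and 4 show that for $\nu\in[0,1]$ the minimax regret is

$$
\Theta\big(N\sqrt T+\min\{\nu^2NT,\ N^2\sqrt T\}\big),
$$

up to an additive $\mathrm{poly}(N)\log^3T$. There are three regimes.

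| Asymmetry | Leading term |
|---|---|
| $\nu\le T^{-1/4}$ | $N\sqrt T$ |
| $T^{-1/4}\le\nu\le\sqrt N\,T^{-1/4}$ | $\nu^2NT$ |
| $\nu\ge\sqrt N\,T^{-1/4}$ | $N^2\sqrt T$ |

The hard instances in Theorem 4(a) consist of independent products. Thus unknown nonlinear cross-price effects do not change the order of the leading term, provided that they are symmetric.

### 4.2 Unit-Demand Customers

Suppose that one customer arrives per period and buys at most one unit, according to an additive random-utility model with a common price coefficient. Then $\nu=0$, $\sigma\le1$ and $\rho=O(\sqrt N)$. For bounded $\kappa$, the leading term in Theorem 3 is $O(\sqrt{NT})$, which matches Theorem 4(b).

Bounded $\kappa$ is compatible with large $N$. For example, consider logit demand $D_i(p)=w_ie^{-p_i}/(1+\sum_jw_je^{-p_j})$ on a fixed cube, with $w_i=\Theta(1/N)$. Write $x=D(p)$ and $x_0=1-\sum_ix_i$. Then

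$$
-J=\mathrm{diag}(x)-xx^\top\succeq x_0\,\mathrm{diag}(x),\qquad-\nabla^2R=\mathrm{diag}(1/x_i)+(x_0^{-1}+x_0^{-2})\mathbf 1\mathbf 1^\top .
$$

These matrices have eigenvalues $\Theta(1/N)$ and $\Theta(N)$, respectively. The matrix $\nabla^2\Pi$ has diagonal entries $O(1/N)$ and off-diagonal entries $O(1/N^2)$. The image of a cube is a polytope, because $x_i/x_0=w_ie^{-p_i}$. Hence Assumption 1 holds with $\mu=\Theta(1/N)$ and $\kappa=O(1)$ whenever (1) is feasible. The policy does not use the logit form.

## 5 Conclusion

The minimax reformulation turns the revenue gradient into a difference of two observable market responses. Combined with a finite-difference mode for asymmetric demand and with matching lower bounds, it gives the optimal dependence on $N$ in the leading term of the regret. We have not optimized the dependence on $\kappa$ or the polynomial $Q$. Adapting to an unknown $\nu$ and removing strong concavity are left open.

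## Appendix A. Proof of Theorem 1

With $\mu=1$, Assumption 1 gives $\|J\|\le\kappa$ and $\|J^{-1}\|\le1$. Also $J^{-\top}-J^{-1}=J^{-\top}(J-J^\top)J^{-1}$. Hence, in both forms and for all $y\in\mathcal Y$,

$$
\|y\|\le\kappa\rho,\qquad\|\nabla\Psi(y)-\nabla\Psi(y)^\top\|\le\nu,\qquad 0\le F(y)\le\kappa\rho^2 .
$$

The gradient $\nabla F(y)=\Psi(y)+\nabla\Psi(y)^\top y$ is $\kappa$-Lipschitz and has norm at most $2\kappa\rho$. We use these facts throughout the appendices.

For $s\in[1-\delta,1+\delta]$, the point $s\lambda$ lies in $\mathcal Y$, and

$$
\frac d{ds}\big[s\Psi(s\lambda)\big]=\nabla F(s\lambda)+\big(\nabla\Psi(s\lambda)-\nabla\Psi(s\lambda)^\top\big)s\lambda .
$$

Average this identity over $s$. Since $\alpha-1=(1-\delta)/(2\delta)$, the left side averages to $\alpha\Psi((1+\delta)\lambda)-(\alpha-1)\Psi((1-\delta)\lambda)$. On the right, $\|\nabla F(s\lambda)-\nabla F(\lambda)\|\le\kappa^2\delta\rho$, and the last term has norm at most $\kappa\nu\rho$. ∎

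## Appendix B. Proofs for Subsection 3.1

### B.1 Proof of Lemma 1

In the price form, the mean squared error is at most $\sigma^2/n$ and the expected loss equals $n(R^*-F(y))$.

In the sales form, let $p=D^{-1}(y)$. By (4), $\|p-\hat p\|\le\|y-D(\hat p)\|\le9r/8$, so $p\in P'$. On $P'$ we have $\|J-\hat J\|\le1/8+2r\ell_J\le1/4$. Also $\|\hat J^{-1}\|\le4/3$.

Since $P'$ is convex, $D(q_s)-y=\bar J_s(q_s-p)$, where $\bar J_s$ is an average of Jacobians over $P'$. Thus $\|\hat J^{-1}\bar J_s-I\|\le1/3$. For $\eta=4/(s+5)\le2/3$, it follows that

$$
\|I-\eta\hat J^{-1}\bar J_s\|^2\le(1-2\eta/3)^2\le1-\eta .
$$

Put $d_s=\mathbb E\|q_s-p\|^2$. Projection is nonexpansive, so (5) and Assumption 2 give

$$
d_{s+1}\le\Big(1-\frac4{s+5}\Big)d_s+\frac{32\sigma^2}{(s+5)^2}.
$$

Let $w(k)=k(k-1)(k-2)(k-3)$, which satisfies $w(k)(1-4/k)=w(k-1)$. Then

$$
w(s+5)\,d_{s+1}\le w(s+4)\,d_s+32\sigma^2(s+5)^2 .
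$$

Summing and using $d_1\le4\rho^2$ gives $d_s\lesssim\sigma^2/s+\rho^2/s^4\le\varepsilon_s^2$. This proves claim 1.

It also gives $\sum_{s\le n}\sqrt{d_s}\lesssim\sigma\sqrt n+\rho$. Claim 2 follows because $\Pi$ is $2\kappa\rho$-Lipschitz and $\Pi(p)=F(y)$.

For claim 3, write $Y_s-y=(Y_s-D(q_s))+(D(q_s)-y)$. The first terms are martingale differences, so their sum has $L^2$ norm at most $\sigma\sqrt n$. By Minkowski's inequality, the sum of the second terms has $L^2$ norm at most $\kappa\sum_s\sqrt{d_s}$. ∎

### B.2 Proof of Lemma 2

Put $\xi=g-\nabla f(y)$ and $\psi(z)=\langle g,z-y\rangle-\frac L2\|z-y\|^2$. The point $y^+$ maximizes the $L$-strongly concave function $\psi$ on $S$, so $\psi(y^+)\ge\psi(y')+\frac L2\|y'-y^+\|^2$. By smoothness,

$$
\begin{aligned}
f(y^+)&\ge f(y)+\psi(y^+)-\langle\xi,y^+-y\rangle\\
&\ge f(y)+\langle\nabla f(y),y'-y\rangle-\tfrac L2\|y'-y\|^2+\langle\xi,y'-y^+\rangle+\tfrac L2\|y'-y^+\|^2 .
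\end{aligned}
$$

The first two terms sum to at least $f(y')-\frac L2\|y'-y\|^2$. The last two sum to at least $-\|\xi\|^2/(2L)$. ∎

### B.3 Proof of Proposition 1

Condition on the history before stage $k$. Write $\lambda=\lambda_k$, $h=h_k$ and $\varepsilon=\varepsilon_{n_k}$.

**Gradient error.** We claim that

$$
\mathbb E\|g_k-\nabla F(\lambda)\|^2\lesssim h^2+\frac{m\rho^2\varepsilon^2}{h^2}+\bar\nu^2\rho^2\lesssim\zeta_k . \tag{7}
$$

The second inequality follows from the definition of $h_k$.

In the radial mode, $\delta_k\le1/2$ and $\alpha_k\le1/\delta_k=\kappa\rho/h$. The first inequality follows from Theorem 1 and Lemma 1(1).

In the frame mode we use concentration on the sphere, as in Shamir (2017). For $\|e\|\le1$, define

$$
\phi(e)=\frac{F(\lambda+he)-F(\lambda-he)}{2h}-\langle\nabla F(\lambda),e\rangle .
$$

This function is odd, and $\|\nabla\phi\|\le\kappa h$. The Poincaré inequality for the uniform measure on the unit sphere states that $\mathrm{Var}(\phi)\le\mathbb E\|\nabla\phi\|^2/(N-1)$. Hence $\sum_i\mathbb E\phi(e_i)^2\le2\kappa^2h^2$.

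The $i$-th coordinate of $g_k-\nabla F(\lambda)$ in the random basis is $\phi(e_i)$ plus an estimation error. By Lemma 1(1), that error has second moment at most $C\rho^2\varepsilon^2/h^2$. Summing over $i$ proves (7).

**Contraction.** We use the hidden-concavity argument of Fatkhullin, He and Hu (2024). Let $x$ be the sales vector corresponding to $\lambda$. Since $x\in X\cap\mathcal K$, strong concavity gives $\|x-x^*\|^2\le2\kappa\Delta_k$.

For $\vartheta\in[0,1]$, admissibility provides a point $y'\in\Lambda$ whose sales vector is $x+\vartheta(x^*-x)$. In both forms,

$$
F(y')\ge F(\lambda)+\vartheta\Delta_k,\qquad\|y'-\lambda\|^2\le\vartheta^2\|x-x^*\|^2\le2\kappa\vartheta^2\Delta_k .
$$

Lemma 2 with $L=\kappa$ gives

$$
\Delta_{k+1}\le(1-\vartheta+2\kappa^2\vartheta^2)\Delta_k+\frac{\|g_k-\nabla F(\lambda)\|^2}{2\kappa}.
$$

Take $\vartheta=1/(4\kappa^2)$ and apply (7).

**Loss.** The $2m$ calls come in pairs at points $\lambda\pm w$ with $\|w\|\le h$. Smoothness gives $F(\lambda+w)+F(\lambda-w)\ge2F(\lambda)-\kappa h^2$. Now apply Lemma 1(2) and $h^2\le\zeta_k$. ∎

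## Appendix C. Proofs for Subsection 3.2

### C.1 Proof of Proposition 2

Let $S=\sum_{k=0}^K\tau^k\,\mathbb E\Delta_k$. All its terms are nonnegative, and $\tau(1-\frac1{8\kappa^2})\le1-\frac1{16\kappa^2}$. Proposition 1 therefore gives

$$
S\le\Delta_0+\Big(1-\frac1{16\kappa^2}\Big)S+C\sum_{k<K}n_k\zeta_k,\qquad\text{so}\qquad S\lesssim\rho^2+\sum_{k<K}n_k\zeta_k .
$$

The geometric schedule and the definition of $K$ imply

$$
K\lesssim\log T,\qquad\sum_{k<K}\sqrt{n_k}\lesssim\sqrt{T/m},\qquad T\lesssim m\tau^K .
$$

Using $n\varepsilon_n\le\sigma\sqrt n+\rho$ and $n\varepsilon_n^2\le2(\sigma^2+\rho^2)$, we obtain

$$
m\sum_{k<K}n_k\zeta_k\lesssim m\sigma\rho\sqrt T+\bar\nu^2\rho^2T+\Big(m^{3/2}\rho^2+m^2\frac{\rho^2}{\bar h^2}(\sigma^2+\rho^2)\Big)\log T .
$$

Since $\bar h\le\rho$, both this sum and $mS$ are bounded by (6). Hence so is $T\,\mathbb E\Delta_K\lesssim mS$. Summing the stage losses of Proposition 1, with $n_k\le2\tau^k$, gives the same bound for the loss. ∎

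### C.2 Proof of Theorem 2

We have $\delta_k\le\bar\delta$, so the input is admissible. Each period after Algorithm 1 has expected loss $\mathbb E\Delta_K$. Since $M=0$, regret equals expected loss. Apply Proposition 2 with $m=1$ and undo the normalization of $\mu$. ∎

### C.3 Proof of Lemma 3

Put $G=2\kappa\rho$, $\epsilon=r^2/(256\kappa)$ and $\chi=G^2/(4\epsilon)$. On $P$ define

$$
f(p)=\Pi(p)-\chi\,\mathrm{dist}(D(p),\mathcal K)^2 .
$$

**A large value of $f$ locates $x^*$.** Since $x^*$ is interior to $X$, we have $\langle\nabla R(x^*),y-x^*\rangle\le0$ for all $y\in\mathcal K$. Let $x=D(p)$ and $d=\mathrm{dist}(x,\mathcal K)$. Strong concavity gives

$$
f(p)\le R^*+Gd-\chi d^2-\frac{\|x-x^*\|^2}{2\kappa}\le R^*+\epsilon-\frac{\|x-x^*\|^2}{2\kappa}.
$$

Therefore $f(p)\ge R^*-\epsilon$ implies $\|D(p)-x^*\|\le r/8$.

**Projected ascent finds such a value.** Since $0\in\mathcal K$, we have $d\le\kappa\rho$. So $\nabla f$ is Lipschitz with constant $L=\kappa+2\chi(\kappa^2+\ell_J\kappa\rho)$. The function $f\circ D^{-1}$ is concave on $X$ and equals $R^*$ at $x^*$. Apply Lemma 2 on $P$ with $y'=D^{-1}(x+\vartheta(x^*-x))$. A step with gradient error $\xi$ satisfies

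$$
R^*-f(p^+)\le(1-\vartheta)(R^*-f(p))+4L\kappa^2\rho^2\vartheta^2+\frac{\|\xi\|^2}{2L}.
$$

Take $\vartheta=\min\{1,\epsilon/(16L\kappa^2\rho^2)\}$ and require $\|\xi\|^2\le L\vartheta\epsilon/2$. The last two terms then sum to at most $\vartheta\epsilon/2$. The initial gap is at most $\kappa\rho^2+\chi\kappa^2\rho^2$. Hence a predetermined number of steps, at most $Q$, yields a point $\hat p$ with $f(\hat p)\ge R^*-\epsilon$.

**Estimation.** Because $X$ contains a ball of radius $r$, the cube $P$ has side at least $2r/(\kappa\sqrt N)$. For $s\le r/(\kappa\sqrt N)$, a step of length $s$ along any coordinate is therefore feasible in at least one direction.

If values of $f$ are known to within $Ls^2$, one-sided differences give $\nabla f$ to within $3Ls\sqrt N$. If values of $D$ are known to within $s^2$, they give $J$ to within $(\ell_J+2)s\sqrt N$. The value $f(p)$ is a known function of $p$ and $D(p)$, with Lipschitz constant at most $Q$ on the relevant bounded set. Choose $s$ inverse polynomially small. It then suffices to estimate $D$ to accuracy $1/Q$ at no more than $Q$ prices. These estimates also provide $\hat x$ and $\hat J$.

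At each of these prices, take the coordinatewise median of batch means. With batches of $Q$ periods, Chebyshev's inequality makes each batch accurate with conditional probability at least $3/4$. By Azuma's inequality and a union bound, $O(\log(QT))$ batches per price make all estimates accurate with probability at least $1-1/T$. ∎

### C.4 Proof of Theorem 3

If $T_1>T/4$, then $\mathrm{Reg}(T)\le\kappa\rho^2T\le Q\log T$. So assume $T_1\le T/4$, which gives $t_0\ge T/2$.

Revenue is nonnegative. Hence the failure of (4) contributes at most $\kappa\rho^2$ to the regret, and discarding all revenue from Phase I costs at most $Q\log T$. From now on we condition on (4). This event is determined by Phase I and has probability at least $1/2$, so conditioning at most doubles the second moment of the sales in Phase I.

We first bound the loss, and then the revenue forfeited by running out of stock.

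**Phase II.** By (4), $x^*\in\Lambda\subseteq B(x^*,r/2)\cap\mathcal K$. Every point passed to Eval is within $r/2$ of $\Lambda$, so the input is admissible. By Proposition 2, the expected loss of Phase II and $T\,\mathbb E\Delta_K$ are both at most

$$
\mathcal E=C\big(m\sigma\rho\sqrt T+\bar\nu^2\rho^2T\big)+Q\log T .
$$

**Deviations from the plan.** The $2m$ targets of stage $k$ sum to $2m\lambda_k$. Hence $Z_0$ equals the sales of Phase I plus the errors $\sum_s(Y_s-y)$ of all calls in Phase II. Every target $x_j$ of Phase III lies in $B(x^*,r)$. Lemma 1(3) and Minkowski's inequality give

$$
(\mathbb E\|Z_0\|^2)^{1/2}\le C\sigma\sqrt{mT}+Q\log T,\qquad(\mathbb E\|Z_j\|^2)^{1/2}\lesssim\sigma\sqrt{l_j}+\rho\quad(j\ge1). \tag{8}
$$

**Phase III.** We have $l_j\|x_j-\lambda_K\|\le\|Z_{j-1}\|$, and $R$ is $2\kappa\rho$-Lipschitz. There are $O(\log T)$ blocks, and $\sum_j\sqrt{l_j}=O(\sqrt T)$. By Lemma 1(2) and (8), the expected loss of Phase III is at most

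$$
T\,\mathbb E\Delta_K+C\rho\sum_{j\ge1}\big(\mathbb E\|Z_{j-1}\|+\sigma\sqrt{l_j}+\rho\big)\lesssim\mathcal E .
$$

**Stock-outs.** Call Phase II block $0$, and let $l_0\le T/4$ be its length. The final block of Phase III has one period, and forfeiting it costs at most $\kappa\rho^2$ in expectation. Every other block $j$ has $t_j\ge1$ and $l_j\le2t_j$. For these blocks define

$$
\mathcal G_j=\{\|Z_i\|\le r't_i\text{ for all }0\le i\le j\},\qquad r'=\min\{r/4,\ 1/a\},
$$

with $1/0=\infty$.

On $\mathcal G_j$, the correction is applied in blocks $1,\dots,j$, because $\|Z_{i-1}\|\le rt_{i-1}/4\le rl_i/2$. The corrections telescope, so the cumulative sales at the end of block $j$ equal

$$
\sum_{k<K}2mn_k\lambda_k+\sum_{i=1}^jl_i\lambda_K+Z_j .
$$

The first two terms add at most $T-t_j$ vectors of $\mathcal K$, so they consume at most $(T-t_j)b$. Also $AZ_j\le a\|Z_j\|b\le t_jb$. Since consumption is nondecreasing in time, on $\mathcal G_j$ no stock-out occurs through the end of block $j$.

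By (8), $\mathbb E\|Z_i\|^2\le Qt_i\log^2T$ whenever $t_i\ge1$. Markov's inequality and $t_{i-1}\ge2t_i$ give

$$
\Pr(\mathcal G_j^c)\le\sum_{i\le j}\frac{Q\log^2T}{r'^2t_i}\le\frac{Q\log^2T}{t_j}.
$$

The revenue of block $j$ is at most $\kappa\rho^2l_j$ plus a martingale sum with second moment at most $\rho^2\sigma^2l_j$. By the Cauchy–Schwarz inequality, the expected revenue forfeited in this block is at most

$$
\kappa\rho^2l_j\Pr(\mathcal G_j^c)+\rho\sigma\sqrt{l_j\Pr(\mathcal G_j^c)}\le Q\log^2T .
$$

Summing over the blocks gives $\mathrm{Reg}(T)\le C\mathcal E+Q\log^3T$.

If $N=1$, use the radial mode with $\nu=0$. Otherwise use the radial mode when $\nu^2\rho^2T\le N\sigma\rho\sqrt T$, and the frame mode when this fails. Undoing the normalization of $\mu$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

The construction combines an uninformative price, as in Broder and Rusmevichientong (2012), with the coordinatewise testing argument of Shamir (2013).

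**Instances.** Write $p=\mathbf 1+z$ with $z\in[-1/2,1/2]^N$. For $0<\delta\le1/8$ and $\theta\in\{\pm\delta\}^N$, let

$$
D_\theta(p)=\frac\beta2\,(\mathbf 1-z+B_\theta z),\qquad\mu=\frac\beta4 .
$$

The three families are as follows. The last column is used in (10).

| Case | $\beta$ | $B_\theta$ | Sales $Y$ | $\iota$ |
|---|---|---|---|---|
| (a) | $1$ | $\mathrm{diag}(\theta)$ | independent Bernoulli coordinates | $1$ |
| (b) | $1/N$ | $\mathrm{diag}(\theta)$ | the $i$-th unit vector with probability $D_{\theta,i}(p)$, otherwise $0$ | $1/N$ |
| (c) | $1$ | $\mathbf 1\theta^\top/N$ | $(\mathbf 1-z)/2+\xi\mathbf 1/4$ | $1/N^2$ |

In case (c), $\xi\in\{\pm1\}$ and $\Pr(\xi=1)=1/2+\langle\theta,z\rangle/N$. In every case $Y\in[0,1]^N$ and $\mathbb EY=D_\theta(p)$.

**The assumptions hold.** Write $B=B_\theta$. In all cases $\|B\|\le\delta$ and $B^\top\mathbf 1=\theta$. The following facts verify Assumption 1 with $\kappa=5$.

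- The singular values of $J$ lie in $[\mu,3\mu]$, and $\|D_\theta\|\le\beta\sqrt N\le3\mu\rho$.
- The demand is affine, so it maps convex sets to convex sets.
- Since $\|(I-B)^{-1}-I\|\le1/7$, the eigenvalues of $-\nabla^2R$ lie in $[\frac6{7\mu},\frac8{7\mu}]$. Also $\|\nabla^2\Pi\|\le9\beta/8\le5\mu$.
- $J$ is symmetric in (a) and (b). In (c), $\|J-J^\top\|\le4\delta\mu$, so it suffices that $4\delta\le\nu$.

The revenue is

$$
\Pi(\mathbf 1+z)=\frac\beta2\big(N+\langle\theta,z\rangle-\langle z,(I-B)z\rangle\big).
$$

Its maximizer $z^\theta$ solves $2z=\theta+(B+B^\top)z$. Since $\|(B+B^\top)z\|_\infty\le\|z\|_\infty/4$, we get $\|z^\theta\|_\infty\le4\delta/7$ and $|z_i^\theta-\theta_i/2|\le\delta/14$. Thus $z_i^\theta$ has the sign of $\theta_i$, and $3\delta/7\le|z_i^\theta|\le4\delta/7$.

In particular, the optimal price lies in $[3/4,5/4]^N$, and the ball of radius $1/4$ around it lies in $P$. This verifies Assumption 3 with $r=\mu/4$, and the hypotheses of Theorem 2.

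**Regret.** Fix a policy and put $S_i(\theta)=\mathbb E_\theta\sum_{t\le T}(z_{t,i}-z_i^\theta)^2$. Since $\|B\|\le1/8$,

$$
\mathrm{Reg}_\theta(T)\ge\frac{7\beta}{16}\sum_iS_i(\theta). \tag{9}
$$

**Information.** Let $\theta'$ differ from $\theta$ only in coordinate $i$. We bound the Kullback–Leibler divergence of one period by the $\chi^2$ divergence.

- In (a), one Bernoulli mean changes by $\delta|z_i|$ and stays in $[7/32,25/32]$. The divergence is at most $6\delta^2z_i^2$.
- In (b), the probabilities of product $i$ and of no purchase change by $\delta|z_i|/N$. They are at least $7/(32N)$ and $7/32$, respectively. The divergence is at most $10\delta^2z_i^2/N$.
- In (c), $\Pr(\xi=1)$ changes by $2\delta|z_i|/N$ and stays in $[7/16,9/16]$. The divergence is at most $17\delta^2z_i^2/N^2$.

By the chain rule, the laws of the full history satisfy

$$
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le17\iota\delta^2\,\mathbb E_\theta\sum_tz_{t,i}^2\le34\iota\delta^2\big(S_i(\theta)+T\delta^2\big). \tag{10}
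$$

**Testing.** Suppose that $\delta\le(\iota T)^{-1/4}/8$. We claim that

$$
S_i(\theta)+S_i(\theta')\ge T\delta^2/11 . \tag{11}
$$

This is immediate if $S_i(\theta)>T\delta^2$. Otherwise the right side of (10) is at most $68\iota T\delta^4<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, for each $t$,

$$
\mathbb P_\theta(\theta_iz_{t,i}\le0)+\mathbb P_{\theta'}(\theta_iz_{t,i}>0)\ge1/2 .
$$

On each of these two events, the squared error in coordinate $i$ is at least $(3\delta/7)^2$ for the corresponding instance. Summing over $t$ proves (11).

Average (9) over $\theta$ and apply (11) to each coordinate. Some $\theta$ then satisfies

$$
\mathrm{Reg}_\theta(T)\ge\beta NT\delta^2/51 .
$$

Take $\delta=T^{-1/4}/8$ in (a), $\delta=(N/T)^{1/4}/8$ in (b), and $\delta=\min\{\nu,(N^2/T)^{1/4}\}/8$ in (c). Each choice satisfies all the conditions imposed on $\delta$, and they give the three stated bounds. ∎
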